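# How Far Must Agents Leave Their Routes? Three Diameters for Equal Balls, Order $N_a^{1/4}$ for Discs of Two Similar Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play model predictive control (MPC) can certify convergence by forcing the cost of every single agent to decrease. Such a certificate survives changes of the network, but it can prevent agents from giving way. We ask how much it must be relaxed for all $N_a$ agents to reach their references. Each agent is given a route and must stay within a distance $h$ of a point that only moves forward along it. The initial positions do not overlap one another, and neither do the references. No further separation is assumed.

For equal balls in dimension $d=2,3$, we prove that three diameters suffice for every $N_a$, while less than half a diameter does not. For position-invariant, linearly controllable agents that start at rest, the bound is attained in closed loop, up to an arbitrarily small safety margin, with a communication range of sixteen diameters.

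Equality of the sizes is essential. With two fixed diameters, $h=O(N_a^{1/(2d)})$ suffices. In the plane, for every diameter ratio in $[3/4,1)$, some tightly packed tasks with prescribed routes require $h$ of order $N_a^{1/4}$, so this exponent is exact.

## I. Introduction

Mobile robots with short-range communication form clusters that merge and split as the robots move. A certificate attached to a whole cluster must be renegotiated at each such event, so it is convenient to attach one to each agent. The multi-trajectory MPC of Saccani, Fagiano, Zeilinger and Carron [1] does this through a *convergence constraint*. The cost of each agent's safe trajectory must stay below a bound that never increases.

The price is that an agent whose bound has reached zero can never move again, and a few such agents can enclose the reference of another. Accordingly, the convergence statement of [1] concerns the best reachable steady state, which may be far from the reference.

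Some freedom to give way is thus needed. For plug-and-play operation, its amount should be fixed before the number of agents is known. It is not clear that this is possible. In a dense group, one agent can move only if many others do, and the references may be covered by agents that have not yet left. Dilating the whole group makes room, but causes displacements that grow with its size.

In this paper, we show that a fixed amount is enough when the agents are equal balls, and that it can fail when they have two sizes.

#### Related work

The convergence constraint was introduced for a single system in [2]. It is also imposed agent by agent in the recent scheme [3]. Measuring progress by a monotone path parameter is standard in path-following MPC [4].

The closest results come from geometric motion planning. In [5], equal discs follow individual paths while the others step aside. Every start and target must lie in a *revolving area* of twice the robot radius, free of all other starts and targets. In [6], discs are moved onto a triangular grid under a separation of $8/3$ radii.

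Farhana, Filtser and Goldshtein [7] allow equal discs to touch, provided that the starts and targets *together* do not overlap. They clear a path by displacing other robots along rays from the moving one, an idea also used in our Lemma 2. Unlike us, they bound the total path length and need obstacle clearance only at the endpoints. Here the starts may overlap the references arbitrarily, and this is where the sizes matter.

A lower bound of order $N_a^{1/4}$, also proved by comparing cell areas, appears in [8]. It concerns the *time* needed by equal discs, whose detours we show to be bounded.

From packing theory we borrow complete saturation [9], and the cell argument behind Blind's density bound for unequal discs [10].

#### Contributions

The first contribution is a detour bound of three diameters for any number of equal balls (Proposition 1). It comes with a cluster-based control law that respects the safety constraints of [1], under a controllability assumption and with a positive safety margin (Proposition 2). This law does not minimize a tracking cost, and no claim is made about its speed.

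The second contribution is an $O(N_a^{1/(2d)})$ bound for two sizes, with a matching lower bound in the plane for diameter ratios in $[3/4,1)$ and prescribed routes (Proposition 3).

## II. Problem description

This section describes the agents and their network, and then turns the relaxation of the convergence constraint into a geometric problem.

### A. System setup

Agent $i\in\{1,\dots,N_a\}$ obeys

$$x_i(k+1)=f_i(x_i(k),u_i(k)),\qquad p_i(k)=C_ix_i(k)\in\mathbb R^d,$$

with $x_i\in\mathbb R^{n_i}$, $d\in\{2,3\}$ and constraints $(x_i,u_i)\in\mathcal X_i\times\mathcal U_i$.

Its *route* is a polygonal path $\gamma_i:[0,\ell_i]\to\mathbb R^d$, parametrized by arc length, from its start $s_i$ to its reference $r_i$. Constant routes, with $\ell_i=0$, are allowed.

**Assumption 1.** There is a linear map $\phi_i$ with $C_i\phi_i(p)=p$ and $f_i(x+\phi_i(p),u)=f_i(x,u)+\phi_i(p)$. There is an equilibrium $(\bar x_i,\bar u_i)$ with $C_i\bar x_i=0$, near which $f_i$ is $C^1$ and at which its linearization is controllable. Some neighbourhood of this equilibrium lies in $\mathcal X_i\times\mathcal U_i$ after translation by $(\phi_i(p),0)$, for every $p$ within distance $3$ of the route.

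The agent is *at rest at $p$* if $x_i=\bar x_i+\phi_i(p)$.

### B. Communication and network topology

A *cluster* is a connected component of the current communication graph. Lengths are measured in units of the largest nominal diameter, defined below.

**Assumption 2.** Agents at distance at most $16$ are linked. The members of a cluster can share their data within a time step. All agents use the same coordinate frame and clock.

### C. Collision avoidance

Agent $i$ is a ball of nominal diameter $D_i\le1$. A configuration $p=(p_i)$ is a *packing* if

$$\|p_i-p_j\|\ge (D_i+D_j)/2\qquad\text{for all }i\ne j.$$

In closed loop we take $D_i=1$ and let this value include a safety margin. The collision constraint is then

$$\|p_i(k)-p_j(k)\|\ge1-2\varepsilon, \tag{1}$$

where $\varepsilon\in(0,1/2)$ is arbitrary.

Following [1], a *safe trajectory* of horizon $N$ satisfies the dynamics, the state and input constraints, and (1) with respect to the neighbours' safe trajectories. It ends at a steady state, and its position increments satisfy

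$$A_c\,(p_{i,(j+1|k)}-p_{i,(j|k)})\le b_c/N, \tag{2}$$

where $b_c$ has positive entries. Used also as the tracking trajectory, it meets every constraint of the optimal control problem in [1] except possibly the convergence constraint.

### D. Problem formulation

**Definition 1 (Allowance).** A *task* is a family of routes such that $s=(s_i)$ and $r=(r_i)$ are packings. A *motion with allowance $h$* is a continuous path of packings $p(t)$ from $s$ to $r$, together with continuous nondecreasing functions $\theta_i$ running from $0$ to $\ell_i$, such that

$$\|p_i(t)-a_i(t)\|\le h,\qquad a_i(t):=\gamma_i(\theta_i(t)). \tag{3}$$

We call $a_i$ the *anchor* of agent $i$.

Condition (3) is our relaxed convergence constraint. If an agent's offset cost decreases along its route, then the cost of its anchor never increases. This holds for a straight route and any convex cost minimized at $r_i$. With a straight route, the agent's distance to its reference never grows by more than $2h$. Like the original constraint, (3) involves only one agent.

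**Problem 1.** Find how the allowance needed to complete every task depends on $N_a$. When it is bounded, achieve such a bound using only communication within clusters.

## III. Plug-and-play control with bounded allowance

Let all diameters be $1$. Fix in advance a lattice $\Lambda$ of minimal distance $1$, hexagonal for $d=2$ and face-centred cubic for $d=3$. Its points are called *sites*. The control law uses three tools, stated in Section IV-A:

- an assignment of agents to nearby sites (Lemma 1);
- a *relay*, which carries agents one after another through a packing (Lemma 2);
- a *sweep*, which connects two nearby packings (Lemma 3).

Each agent stores $\theta_i$ and is *done* when $\theta_i=\ell_i$. It is either *busy* or *idle*. An idle agent is at rest, either at its anchor or at a site at distance less than $1$ from its anchor. Initially all agents are idle at their starts.

A cluster acts only when all its members are idle. If some member is not done, it starts an *advance*. If all are done but some member is not at its reference, it starts a *release*.

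**Advance.**

1. By Lemma 1, choose distinct sites $z_i$ with $\|z_i-p_i\|<1$. If $p_i$ is a site, then $z_i=p_i$, so in all cases $\|z_i-a_i\|<1$. Sweep the members to $Z:=\{z_i\}$.
2. By Lemma 1, choose distinct sites $z_i'$ with $\|z_i'-r_i\|<1$. If the remaining route of member $i$ reaches distance $2$ from $Z$, let $y_i$ be the first point where it does so. In this case let $\nu_i$ be a site with $\|\nu_i-y_i\|<1$, so that $\nu_i\notin Z$. Otherwise, let $y_i$ be the end of the route and put $\nu_i=z_i'$.
3. Let $i_1$ be a member that is not done. As long as $\nu_{i_l}\in Z\setminus\{z_{i_1}\}$, let $i_{l+1}$ be the member occupying $\nu_{i_l}$.
4. Perform a relay with the listed agents. Each goes straight from $z_i$ to $a_i$, along its route to $y_i$, and straight to $\nu_i$. Its anchor advances to $y_i$.

**Release.** Sweep the members from their positions to their references.

Advances and releases are called *operations*. An operation is planned at its start and executed in short synchronized rest-to-rest hops. Its members remain busy until it ends and need no further communication. Links may therefore appear or disappear at any time.

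## IV. Design and theoretical analysis

### A. Sites, relays and sweeps

**Lemma 1 (Sites).** For every finite packing $p$ of balls of diameter $1$, there are distinct sites $z_i\in\Lambda$ with $\|z_i-p_i\|<1$.

**Lemma 2 (Relay).** Let $p,p'$ be packings, and let $i_1,\dots,i_q$ be distinct agents. Suppose that $p'_{i_l}=p_{i_{l+1}}$ for $l<q$, and that $p_j'=p_j$ for every unlisted agent. If $q\ge2$, suppose also that all diameters are $1$.

Give each $i_l$ any route from $p_{i_l}$ to $p'_{i_l}$, and give the other agents constant routes. This task has a motion with allowance $1$. During it, every point $p_j$ with $j\ne i_1$ always has an agent within distance $1$.

**Lemma 3 (Sweep).** Let $p,p'$ be packings with diameters at most $1$, and suppose that $\|p_i-p_i'\|\le\rho$ for all $i$. They are joined by a continuous path of packings in which every agent $i$ stays within $(\rho+3)/2$ of the segment $[p_i,p_i']$.

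### B. Theoretical analysis

**Proposition 1 (Equal sizes).** If all diameters are $1$, every task has a motion with allowance $3$. Some tasks have no motion with allowance less than $1/2$.

**Proposition 2 (Closed loop).** Consider a task with all diameters equal to $1$. Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1/2)$ and $N\ge\max_i n_i$, and let the agents start at rest. The law of Section III, with sufficiently short hops, has the following properties.

1. Constraint (1) holds for all pairs at all time steps, and every applied input is the first input of a safe trajectory.
2. The anchors only move forward, and $\|p_i(k)-a_i(k)\|\le3+\varepsilon$.
3. After finitely many steps, all agents remain at rest at their references.

**Proposition 3 (Two sizes).** Let every diameter be $1$ or $\lambda$, where $0<\lambda<1$.

1. Every task has a motion with allowance at most $C(\lambda)N_a^{1/(2d)}$.
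2. If $d=2$ and $\lambda\ge3/4$, then for all sufficiently large $N_a$ there is a task for which every motion has allowance at least $c(\lambda)N_a^{1/4}$, with $c(\lambda)>0$. Along each route of this task, the Euclidean distance to the reference decreases.

**Remark 1.** Propositions 1 and 3 are geometric and do not use Assumptions 1 and 2. The lower bound in Proposition 3 holds even for a centralized planner with unlimited time. It concerns prescribed routes and exact packings, with no safety margin to spend.

All proofs are given in the Appendix.

## V. Examples

The following two planar tasks give the lower bounds.

*An enclosed reference.* Six discs of diameter $1$ sit at the vertices of a regular hexagon of side $1$ and have constant routes. A seventh starts far outside, and its reference is the centre.

Under an allowance $h<1/2$, the edges of the moving hexagon stay shorter than $2$. The centre of the seventh disc can then never lie on an edge, so the winding number of the hexagon around it is constant. But this number must change from $0$ to $\pm1$. Hence the task needs allowance at least $1/2$, whatever the seventh route is.

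*Two blocks that change places.* Let $m$ be a large integer, and let $A=\sqrt3/2$. Fill the left square $[-m^2,0]\times[0,m^2]$ with the discs of a hexagonal packing of diameter $1$ that fit inside it. Fill the right square $[0,m^2]^2$ in the same way with discs of diameter $\lambda$. For each size, the set of references is the mirror image of the set of starts in the common side. There are $\Theta(m^4)$ agents.

Cut each square into $m^2$ half-open *tiles* of side $m$, arranged in $m$ rows. Each left tile contains $m^2/A+O(m)>m^2$ large starts, and each right tile contains $m^2/A+O(m)$ large references. For every left tile and every right tile in a different row, send one large agent from the first to the second.

Assign the remaining large agents so that they also change row. To do so, note that each row has equally many remaining starts and references, and fewer than half of the total. List both row by row, and shift one list cyclically by the largest row count.

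A large agent moves right to the edge of its start tile. It then follows tile edges, monotonically in both coordinates, to the left edge of its reference tile, and finally moves right to its reference. Such a route exists because the agent changes row. The small agents are assigned arbitrarily and take straight routes. Every route approaches its reference monotonically.

Initially the two sizes meet along a line of length $m^2$. The Appendix shows that, with an allowance much smaller than $m$, they must at some time meet along a length of order $m^3$. Such an interface wastes more area than the allowance provides.

## VI. Conclusion

For equal balls, letting each agent deviate by three diameters from a monotone traversal of its route makes every task solvable. Under Assumptions 1 and 2, and with any positive margin, clusters can achieve this without plug-in requests. For planar discs with two diameters in a ratio from $[3/4,1)$, the worst-case allowance is instead $\Theta(N_a^{1/4})$.

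The best constant for equal balls remains open between $1/2$ and $3$. For two sizes, we have no lower bound that grows with $N_a$ for straight routes or for $d=3$.

## Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $X$ be a subset of the centres, and let $Y$ be the set of sites at distance less than $1$ from $X$. Then $(\Lambda\setminus Y)\cup X$ is a packing, and the union is disjoint.

If $|Y|<|X|$, repeating this replacement periodically with a large lattice period gives a packing denser than $\Lambda$. This is impossible, because $\Lambda$ has maximal density among all packings of equal balls ([11] for $d=2$, [12] for $d=3$). Thus $|Y|\ge|X|$, and Hall's theorem gives the sites. ∎

*Proof of Lemma 2.* Put $Z=\{p_j:j\ne i_1\}=\{p_j':j\ne i_q\}$. Neither $p_{i_1}$ nor $p'_{i_q}$ belongs to $Z$. Since $d\ge2$, each nonconstant route can be replaced by a polygonal path with the same endpoints, pointwise within distance $1$, that avoids $Z$ except at its endpoints.

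For $c\notin Z$ and $w\in[0,1]$, define

$$\Phi_{c,w}(z)=z+w\,e_z,\qquad e_z=\frac{z-c}{\|z-c\|}.$$

This map moves each point by $w$ and increases its distance from $c$ by $w$. It does not decrease mutual distances, because

$$\langle z-z',e_z-e_{z'}\rangle=(\|z-c\|+\|z'-c\|)(1-\langle e_z,e_{z'}\rangle)\ge0 .$$

Keep the travelling agent at $c$ and the others at $\Phi_{c,w}(Z)$. Start with $c=p_{i_1}$, and raise $w$ from $0$ to $1$. Then move $c$ along the modified routes in turn. At $c=p'_{i_q}$, lower $w$ to $0$. All these configurations are packings.

It remains to describe the handover when $c$ reaches $z=p_{i_{l+1}}$. Let $e$ be the direction of the incoming edge and $e'$ that of the outgoing edge. In the limit, $i_l$ is at $z$, $i_{l+1}$ is at $z+e$, and all other agents are at distance at least $2$ from $z$.

Translate these two agents by $-e$. Then move $i_l$ along the unit sphere about $z$ to $z-e'$. Both stay within $1$ of $z$, so no collision occurs. The result is the limiting configuration for $c$ leaving $z$ in direction $e'$, with $i_{l+1}$ travelling and $i_l$ attached to $z$.

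Throughout, each point of $Z$ has an agent within distance $1$, and each agent is within $1$ of its anchor. ∎

*Proof of Lemma 3.* Fix a unit vector $e$, and put $w=(\rho+1)/2$. Number the agents so that $\langle p_i+p_i',e\rangle$ is nondecreasing. For $0\le l\le N_a$, define

$$p_i^{l}=p_i'-we\quad(i\le l),\qquad p_i^{l}=p_i+we\quad(i>l).$$

Both $p_i$ and $p_i'$ are within $\rho/2$ of their midpoint. Hence, for $i\le l<j$,

$$\langle p_j^l-p_i^l,e\rangle\ge2w-\rho=1 ,$$

so each $p^l$ is a packing.

Translate $p$ to $p^0$. Pass from $p^{l-1}$ to $p^l$ by Lemma 2, with $q=1$ and a straight route. Finally, translate $p^{N_a}$ to $p'$. Agent $i$ stays within $w+1$ of $[p_i,p_i']$. ∎

### B. Proof of Proposition 1

Apply Lemma 1 to $s$ and to $r$, obtaining sites $z_i$ and $z_i'$. Sweep from $s$ to $(z_i)$ with the anchors at the starts. By Lemma 3 with $\rho=1$, every agent stays within $3$ of its anchor.

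Call $j$ the successor of $i$ if $z_j=z_i'$. Each agent has at most one successor and one predecessor, so the agents split into chains and cycles. Apply Lemma 2 to each of these in turn, with routes made of $[z_i,s_i]$, $\gamma_i$ and $[r_i,z_i']$. Each relay ends on distinct sites, and every agent stays within $2$ of an anchor moving forward on $\gamma_i$. Finally, sweep from $(z_i')$ to $r$.

For the lower bound, let one route pass through the position of an agent with a constant route. The two anchors coincide at some time, so $2h\ge1$. ∎

**Remark 2.** In this proof, $\Lambda$ can be replaced by a largest subset of $\{s_i\}\cup\{r_i\}$ with mutual distances at least $1$. Hall's condition then follows directly from maximality. Proposition 1 therefore holds in every dimension $d\ge2$. The density theorems serve only to fix the sites in advance.

### C. Proof of Proposition 2

*Hops.* Consider the map that sends $N$ inputs to the state reached from $\bar x_i$. Its derivative at $(\bar u_i,\dots,\bar u_i)$ is onto, because $N\ge n_i$. It therefore has a continuous local right inverse.

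By position invariance, there is $\delta_i>0$ with the following property. If $p$ is within $3$ of the route and $\|p'-p\|\le\delta_i$, the agent can go from rest at $p$ to rest at $p'$ in $N$ steps. In doing so, it stays within $\varepsilon$ of $p$ and satisfies (2) and its state and input constraints.

A cluster samples its continuous plan so finely that consecutive samples can be joined by such hops. The *planned position* and anchor of a busy agent are those of the sample at which its current hop began. The planned position of an idle agent is its position. Actual and planned positions differ by at most $\varepsilon$.

*A single operation.* Suppose that the members form a packing at its start. In step 3 of an advance, $\nu_i\in Z$ implies $\nu_i=z_i'$, and these sites are distinct. The list cannot return to $i_1$, and any other repetition would imply an earlier one. The list is thus finite and its agents are distinct.

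The last site $\nu_{i_q}$ is either outside $Z$ or equal to $z_{i_1}$, so Lemma 2 applies. At the end, every member is on a site at distance less than $1$ from its anchor. Planned positions are within $3$ of the anchors during a sweep, and within $2$ during a relay. This gives property 2.

For a release, let $Z$ denote the set of initial positions. For either operation, let its *footprint* $F$ be the set of points within distance $4$ of $Z$. We claim that:

(a) all planned positions, including the final ones, lie in $F$;

(b) every point of $F$ is within $5$ of a member's initial position;

(c) throughout the operation, every point of $F$ is within $9+\varepsilon$ of a member.

During a sweep, each member's planned position is within $3$ of its own point of $Z$. During a relay, all anchors stay within $2$ of $Z$. This proves (a). Statement (b) follows from $\|z_i-p_i\|<1$.

For (c), it suffices to show that every $z\in Z$ always has a planned position within distance $5$. This is clear during a sweep. During a relay, it follows from Lemma 2 unless $z=z_{i_1}$. If the anchor of $i_1$ stays within $2$ of $z_{i_1}$, then $i_1$ stays within $4$ of it. Otherwise, that anchor leaves the ball of radius $2$ about $z_{i_1}$ while remaining within $2$ of $Z$. Another point of $Z$ then lies within $4$ of $z_{i_1}$, and it always has a planned position within distance $1$.

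*Safety.* We show by induction on time that planned positions are at least $1$ apart. This also shows that each new operation starts from a packing.

Take agents $i,j$ and their most recent operations. If these coincide, or if neither agent has had one, the claim holds by construction. Otherwise, we may assume that the operation of $i$ started at a time $k_0$, and that $j$ has started none after $k_0$. Then $j$ is not a member of it. There are two cases.

I) The operation of $j$ was running at $k_0$, or started at $k_0$. None of its members belonged to the cluster of $i$ at that time, so they were all more than $16$ away from that cluster. By (b) and (c), the two footprints are more than $16-5-9-\varepsilon>1$ apart. Now apply (a).

II) Agent $j$ has been idle since $k_0$. It was more than $16$ away from the cluster of $i$, so by (b) it is more than $11$ away from the footprint.

Constraint (1) follows. For each agent, take the remainder of its current hop, if any, followed by rest. This trajectory stays within $\varepsilon$ of the planned position, so these trajectories are safe. Property 1 is proved.

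*Termination.* In every advance, either $i_1$ becomes done or $\theta_{i_1}$ increases by more than $1$. There are thus at most $\sum_i(\ell_i+1)$ advances.

After the last advance has ended, every new release leaves all its members at their references, and at least one of them was not there before. Hence there are finitely many operations, each of finite duration. After the last one, all agents are idle and no cluster acts. This means that all agents are at their references. ∎

### D. Proof of Proposition 3, part 1

Constants $C,C_1$ depend only on $\lambda$. We use two published results.

- For every positive integer $H$, the edges of a bipartite multigraph can be given $H$ colours so that, at each vertex, the colour counts differ by at most one [13].
- Given three nonatomic finite measures on an interval and $t\in[0,1]$, some union of at most three intervals carries exactly the fraction $t$ of each measure [14].

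Fix an integer $H\ge168$, to be chosen below. We order the agents so that, when any initial part of the order has its anchors at the references and the rest at the starts, there is a packing within $3H$ of the anchors. We then connect these packings.

*Thickness.* For a pair $n=(n_1,n_2)$ of nonnegative integers, let $W(n)$ be the least $w$ such that $n_1$ large and $n_2$ small balls can be packed inside $[0,H]^{d-1}\times[0,w]$. The function $W$ is monotone, and it is subadditive by stacking. Moreover,

$$W(n)\le\frac{n_1+n_2}{H^{d-1}}+1,\qquad W(\lceil tn\rceil)\le tW(n)+6\quad(0\le t\le1). \tag{4}$$

The first inequality comes from the unit cubic grid. For the second, take an optimal packing, and project the volume of each size of ball onto the last axis. Apply [14] to these two measures and to length. The balls that meet the resulting slabs include at least a fraction $t$ of each size. They fit into at most three slabs of total thickness $tW(n)+6$.

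*Ordering the agents.* Divide space into half-open cubes of side $H$. For each size, form a bipartite multigraph with one edge per agent, joining its start cube to its reference cube. Colour it as in [13], and number all agents in order of colour.

Fix $j\in\{1,\dots,N_a-1\}$. Put the anchors of agents $1,\dots,j$ at their references and the others at their starts. Let $S_Q$, $R_Q$ and $n_Q$ count, by size, the starts, references and anchors in a cube $Q$. The entries of $S_Q$ and $R_Q$ are at most $CH^d$. If agent $j$ has colour $b\in\{1,\dots,H\}$ and $t=b/H$, then componentwise

$$n_Q\le(H-b+1)\Big(\frac{S_Q}H+1\Big)+b\Big(\frac{R_Q}H+1\Big)\le(1-t)S_Q+tR_Q+CH^{d-1}.$$

In a packing, at most $CH^{d-1}$ of the balls centred in $Q$ protrude from it. Thus $W(S_Q),W(R_Q)\le H+C$. Subadditivity and (4) now give

$$W(n_Q)\le H+C_1 .$$

*Removing the excess.* Call $Q$ *heavy* if $W(n_Q)>H/2$. By (4), a heavy cube contains at least $H^d/4$ anchors. There are therefore at most $4N_a/H^d$ heavy cubes.

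We distribute the load $W(n_Q)$ of each heavy cube among itself and its $2d$ neighbours, so that no cube carries more than $H-42$ in total. The other cubes keep their own loads, so each has spare capacity at least $H/2-42\ge H/4$. By the weighted form of Hall's theorem, it suffices that every set $X$ of heavy cubes satisfies

$$(H+C_1)|X|\le(H-42)|X|+\frac H4|\partial X|, \tag{5}$$

where $\partial X$ is the set of cubes outside $X$ that share a face with a cube of $X$.

The Loomis–Whitney inequality gives $|\partial X|\ge|X|^{1-1/d}$. Also, $|X|^{1/d}\le(4N_a)^{1/d}/H$. Hence (5) holds if

$$H^2\ge4(C_1+42)(4N_a)^{1/d}.$$

Take the least such integer $H\ge168$, so that $H=O(N_a^{1/(2d)})$.

If a fraction $\tau$ of the load of $Q$ goes to $Q'$, send at most $\lceil\tau n_Q\rceil$ of its agents there, in such a way that all agents are assigned. Each cube receives at most seven groups. By (4), they can be stacked within thickness $H-42+7\cdot6=H$. We obtain a packing $p^j$ in which every agent is within $3H$ of its anchor. Put $p^0=s$ and $p^{N_a}=r$.

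*Connecting the packings.* To pass from $p^{j-1}$ to $p^j$, let $y=p^j_j$ and fix a unit vector $e$. Translate the agents with $\langle p_i^{j-1}-y,e\rangle\ge0$ by $e$, and the others by $-e$. No mutual distance decreases, and all agents end at distance at least $1$ from $y$.

By Lemma 2 with $q=1$, carry agent $j$ to $s_j$, along $\gamma_j$, and on to $y$. Then reach $p^j$ by Lemma 3 with $\rho=6H+1$. Every agent stays within $6H+3$ of its anchor. ∎

### E. Proof of Proposition 3, part 2

We first quantify the area wasted where the two sizes meet. The following lemma is a stability version of the argument in [10]. Areas are denoted by $|\cdot|$.

**Lemma 4.** Let $\lambda\in[3/4,1)$, and let discs of diameters $1$ and $\lambda$ be packed inside a rectangle $\Omega$. Put $E=|\Omega|-A\sum_iD_i^2$, where $A=\sqrt3/2$. There is a tiling of $\Omega$ by convex polygons $P_i$, each containing its disc, such that

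$$\sum_i\big||P_i|-AD_i^2\big|+\sum_{\operatorname{diam}P_i>2}|P_i|+\operatorname{Per}(U)\le C(\lambda)E .$$

Here $U$ is the union of the polygons of the large discs, and $\operatorname{Per}(U)$ is the length of its boundary in the interior of $\Omega$.

*Proof.* Let $P_i$ be the power cell, that is, the set of $x\in\Omega$ at which the index $i$ minimizes $\|x-p_i\|^2-D_i^2/4$. These cells are convex, tile $\Omega$ and contain their discs. Two cells that share a segment share a whole edge. If $P_i$ has $k_i$ sides, Euler's formula gives $\sum_i(k_i-6)\le0$ [11].

A convex $k$-gon containing a disc of diameter $D$ has area at least $D^2g(k)$, where $g(k)=\frac k4\tan\frac\pi k$. Equality holds only for the regular circumscribed polygon [11]. The function $g$ is convex and decreasing, and $g(6)=A$. With $\mu=0.0235$,

$$g(6)-g(7)<0.0233<\mu<0.0237<\tfrac9{16}\big(g(5)-g(6)\big).$$

It follows that the *defect* of a cell satisfies

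$$e_i:=|P_i|-AD_i^2+\mu(k_i-6)\ge2\cdot10^{-4}\,|k_i-6| .$$

Therefore $e_i\ge0$, $\sum_ie_i\le E$, and $\big||P_i|-AD_i^2\big|\le Ce_i$. This bounds the first sum.

Call a cell *good* if $e_i<\eta$, where $0<\eta<2\cdot10^{-4}$. A good cell is a hexagon of area less than $AD_i^2+\eta$. Since it contains its disc, its diameter is bounded. By compactness and the equality case above, its vertices approach those of a regular circumscribed hexagon as $\eta\to0$.

Choose $\eta=\eta(\lambda)$ so that every good cell has diameter at most $2$ and all side lengths within $(1-\lambda)/4$ of $D_i/\sqrt3$. Good cells of different sizes then cannot share an edge.

Every other cell satisfies $|P_i|\le A+Ce_i\le C'(\lambda)e_i$. Its perimeter is at most $4|P_i|/D_i$, because it contains its disc. Summing over these cells bounds the remaining two terms. ∎

We now consider the two-block task of Section V. Suppose that it has a motion with allowance $h$, where $h+3\le\kappa m$. We derive a contradiction for a small constant $\kappa=\kappa(\lambda)>0$. Implied constants depend only on $\lambda$. Note that $1/m\le\kappa/3$.

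*Available area.* All discs remain in the rectangle $\Omega$ obtained by enlarging $[-m^2,m^2]\times[0,m^2]$ by $h+1$ on every side. Since $A\sum_iD_i^2=2m^4-O(m^2)$, we have

$$E=O((h+1)m^2)=O(\kappa m^3). \tag{6}$$

*Choice of a time.* The *core* of a tile consists of its points at distance more than $h+2$ from its boundary. The tile edges have total length $O(m^3)$. By comparing areas, at any time only $O(\kappa m^4)$ centres lie outside all cores.

If a large agent is centred in a core, its anchor is in the interior of that tile. That tile is then its start tile or its reference tile.

Let $\chi:\mathbb R^2\to[0,1]$ be continuous, equal to $0$ where the first coordinate is at most $-1$, and equal to $1$ where it is at least $1$. The average of $\chi(p_i)$ over the large agents starts near $0$ and ends near $1$. Fix a time at which it equals $1/2$.

For a tile $Q$, let $\xi_Q$ be $A/m^2$ times the number of large centres in its core. Then $\xi_Q\le1+O(\kappa)$. The average of $\xi_Q$ over the tiles of either square is $1/2+O(\kappa)$.

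*Many tiles are mixed.* Call $Q$ *full* if $\xi_Q>0.95$, and *mixed* if $0.05\le\xi_Q\le0.95$. Suppose that fewer than $m^2/100$ tiles are mixed. The fraction of full tiles in each square is then at least $0.44-O(\kappa)\ge0.4$.

By construction, at least $0.16m^4-m^3$ large agents have both a full start tile and a full reference tile. Each is absent from at least one of these two cores. However, the core of a full tile misses at most $0.05m^2/A+O(m)\le0.06m^2$ of the large agents that start or end in that tile. The total number of absences is thus at most $0.12m^4$, a contradiction. Hence at least $m^2/100$ tiles are mixed.

*The interface is long.* Apply Lemma 4 at the chosen time, and put $\omega_Q=|U\cap Q|/m^2$. The cells of large discs are of three kinds:

- those of diameter at most $2$ whose disc is centred in a core, which lie in the corresponding tile;
- the other cells of diameter at most $2$, whose total area is $O(\kappa m^4)$;
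- those of diameter more than $2$, whose total area, and hence number, is $O(E)$.

The areas of these cells differ from $A$ by $O(E)$ in total. Therefore

$$\sum_Q|\omega_Q-\xi_Q|=O(\kappa m^2).$$

For small $\kappa$, at least $m^2/200$ tiles thus satisfy $0.04\le\omega_Q\le0.96$. By the relative isoperimetric inequality in a square, the boundary of $U$ has length at least $c_0m$ in the interior of each such tile, with an absolute constant $c_0>0$. Lemma 4 and (6) give

$$c_0m^3/200\le\operatorname{Per}(U)=O(\kappa m^3),$$

which fails for small $\kappa$.

Every motion therefore has allowance greater than $\kappa m-3$. For a given large $N_a$, take the largest $m$ for which the task has at most $N_a$ agents, and add distant agents with constant routes. Any motion of the enlarged task restricts to a motion of the original one, and $m=\Theta(N_a^{1/4})$. ∎
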